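# Optimal Approximation of Linear Operators from Data with Arbitrarily Correlated Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear operator with values in a Hilbert space is to be approximated, under a Gaussian prior, from noisy values of $n$ linear functionals of prior variance at most one. The noise is Gaussian with an arbitrary covariance matrix $D$. We compare the minimal average error $r(D)$ with the value $R(D)$ of an explicit convex problem in $n$ variables. For diagonal $D$ the two coincide and give Plaskota's formula. Suppose that the eigenvalues $\lambda_j$ of the prior covariance of the solution decay regularly. We prove that $r(D)/R(D)$ is then bounded independently of $n$ and $D$, and that it tends to $1$ uniformly as $R(D)\to0$ if and only if $\sum_j\sqrt{\lambda_j}=\infty$. For unrestricted eigenvalues, the supremum of $r(D)^2/R(D)^2$ is $(2+o(1))\ln n$. Over Markov noises of order $b$ and all $n$, it is exactly $b$.

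## 1. Introduction

Let $F$ be a real separable Banach space with a zero mean Gaussian measure $\mu$, whose covariance operator $C_\mu:F^*\to F$ is positive definite. Let $S\ne0$ be a continuous linear operator from $F$ to a real separable Hilbert space $G$. The element $Sf$ is to be recovered from
$$z=Nf+x,\qquad N=[L_1,\dots,L_n],\quad L_i\in F^*.$$
The noise $x$ is a zero mean Gaussian vector, independent of $f$, with a known and possibly singular covariance matrix $D$. We call the information $N$ *admissible* if $\|L_i\|_\mu^2=L_i(C_\mu L_i)\le1$ for all $i$. Put
$$r(N,D)=\inf_{\phi:\mathbb R^n\to G}\big(\mathbb E\|Sf-\phi(z)\|^2\big)^{1/2},\qquad r(D)=\inf_{N\text{ admissible}}r(N,D).$$
We want to express $r(D)$ through $D$ and the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of the trace class operator $SC_\mu S^*$. If $\dim G<\infty$, this sequence is continued by zeros.

Plaskota [8, Theorem 3.1] solved this problem for diagonal $D$; see also [9]. His proof rests on the majorization relation between the diagonal and the spectrum of a symmetric matrix. Recent work on spectral design with prior information [2] also concerns uncorrelated observations. When the noise is correlated, the constraints on the $L_i$ no longer bound the diagonal of the whitened Gram matrix, and this argument does not apply.

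If only $\sum_i\|L_i\|_\mu^2$ is bounded, correlated noise can be diagonalized, and the solution is the water-filling formula of Lee and Petersen [3]. The matrix problem with separate bounds occurs in signal processing as precoding under per-antenna power constraints. There the bounds are merged into one by diagonal weights; see Xing *et al.* [13, 14]. Optimizing these weights gives the Lagrangian lower bound $R(D)$ used below, and we do not claim that bound as new. The design problem is not convex, however, and the bound need not be attained. For problems with a single quadratic objective, gaps of this kind were estimated by Nesterov [6] and by Nemirovski, Roos, and Terlaky [5]. Varadarajan *et al.* [12] treated radii of point sets. We borrow the sign roundings of [5, 6].

Our main contribution is that, for regular eigenvalues with $\sum_j\sqrt{\lambda_j}=\infty$,
$$r(D)=(1+o(1))\,R(D)\qquad\text{as }R(D)\to0,$$
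*uniformly over all $n$ and all covariance matrices $D$*. This covers $L_2$-approximation under the Wiener and Wiener sheet measures, with no assumption on the correlations of the noise. The divergence condition cannot be removed. For arbitrary eigenvalues and arbitrary $D$ we do not obtain an exact formula, but we find the sharp asymptotics of the largest possible gap.

Section 2 contains a reduction to matrices and two rounding lemmas. The main theorem is stated and proved in Section 3. In Section 4 we prove its sharpness and evaluate $R(D)$ for noise with a transitive group of symmetries.

## 2. Auxiliary Lemmas

For an $n\times n$ matrix $H\succeq0$, let $\gamma_1(H)\ge\gamma_2(H)\ge\cdots$ be its eigenvalues, with $\gamma_j(H)=0$ for $j>n$. Set
$$\Omega(H)=\sum_{j=1}^\infty\frac{\lambda_j}{1+\gamma_j(H)}.$$
For $D\succ0$, the columns $a_1,\dots,a_n$ of $D^{1/2}$ form a basis of $\mathbb R^n$. We write
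$$d_i(H)=a_i^THa_i,\qquad d(H)=(d_1(H),\dots,d_n(H)).$$
Inequalities between vectors are coordinatewise, $\mathbf 1=(1,\dots,1)$, and $|\cdot|$ is the Euclidean norm.

Let $\xi_j$ be orthonormal eigenelements of $SC_\mu S^*$. Put $K_j=\lambda_j^{-1/2}\langle S(\cdot),\xi_j\rangle$ if $\lambda_j>0$, and $K_j=0$ otherwise. The nonzero $K_j$ are $\mu$-orthonormal.

**Lemma 2.1.** (i) *If $D\succ0$, then*
$$r(D)^2=\min\{\Omega(H):H\succeq0,\ d(H)\le\mathbf 1\}.$$
*For any such $H$, with orthonormal eigenvectors $u_j$, the functionals*
$$L_i=\sum_{j=1}^n\sqrt{\gamma_j(H)}\,\langle a_i,u_j\rangle K_j\tag{2.1}$$
*are admissible and give $r(N,D)^2=\Omega(H)$.*

(ii) *The function $r$ is continuous on the cone $D\succeq0$, and*
$$r(D)^2=\inf_{M\succ0,\ M_{ii}\le1}\ \sum_{j\le n}\lambda_j\chi_j+\sum_{j>n}\lambda_j,\tag{2.2}$$
*where $\chi_1\le\dots\le\chi_n$ are the eigenvalues of $(M+D)^{-1}D$.*

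*Proof.* If $n$ functionals with $\mu$-Gram matrix $H$ are observed in standard white noise, the squared error is at least $\Omega(H)$. This is shown in Steps 1 and 2 of the proof of [8, Theorem 3.1], before the norm constraints are used. Apply it to $D^{-1/2}N$, whose Gram matrix satisfies $d_i(H)=\|L_i\|_\mu^2$. Conversely, for (2.1) we have $\|L_i\|_\mu^2\le d_i(H)$, and $\langle u_j,D^{-1/2}z\rangle=\sqrt{\gamma_j(H)}K_jf+g_j$ with independent standard normal $g_j$. The squared error is then $\Omega(H)$. This proves (i).

Restrict the infimum in (2.2) to $M\succeq\delta I$, where $0<\delta<1$. By compactness, the result is continuous in $D$. Replacing any $M$ by $(1-\delta)M+\delta I$ multiplies each $\chi_j$ by at most $(1-\delta)^{-1}$. Hence the right side of (2.2) is a uniform limit of continuous functions. For $D\succ0$ it equals $r(D)^2$, by (i) with $H=D^{-1/2}MD^{-1/2}$. Finally, $r(D)=\lim_{\delta\downarrow0}r(D+\delta I)$ for every $D$. Indeed, optimal algorithms are linear, and the squared error of a fixed linear algorithm is a nondecreasing affine function of $\delta$. ∎

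For the rest of this section $D\succ0$. We use the restricted invertibility theorem of Spielman and Srivastava [10, Theorem 2, with $\epsilon=1/2$]: *if $\sum_{l=1}^m y_ly_l^T=I$ and $\|L\|_F^2\ge4j\|L\|^2>0$, then some $j$ of the vectors $Ly_l$ have Gram matrix at least $\|L\|_F^2/(4m)$ times the identity.* Here $\|\cdot\|_F$ is the Frobenius norm.

**Lemma 2.2.** *Let $H\succeq0$, $t>0$, and an integer $j\ge1$ satisfy $\sum_i\min\{\gamma_i(H),t\}\ge4jt$. Then there is $H'\succeq0$ with $d(H')=d(H)$ and $\gamma_j(H')\ge t/2$.*

*Proof.* Let $g$ be a zero mean Gaussian vector with covariance $H$. As in [6], define $v$ by
$$\langle a_i,v\rangle=\sqrt{d_i(H)}\,\operatorname{sign}\langle a_i,g\rangle,\qquad1\le i\le n.$$
Then $d(vv^T)=d(H)$ almost surely, and $\mathbb E\,vg^T=\sqrt{2/\pi}\,H$. Computing the covariance of $v-\sqrt{2/\pi}\,g$ gives $\mathbb E\,vv^T\succeq(2/\pi)H$. The vector $v$ takes finitely many values. Approximating their probabilities by rationals, we find values $v_1,\dots,v_m$, with repetitions, such that
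$$A=\frac1m\sum_lv_lv_l^T\succeq H/2.$$

Let $H_t$ be $H$ with its eigenvalues truncated at $t$, and let $L=(H_t/2)^{1/2}$. Then $\|L\|^2\le t/2$ and $\|L\|_F^2\ge2jt$. On the range of $A$, apply restricted invertibility to $y_l=(mA)^{-1/2}v_l$. Since $LA^{-1/2}$ is a contraction, the $j$ selected vectors $v_l$ have Gram matrix at least $(jt/2)I$. Take for $H'$ the mean of the corresponding $j$ matrices $v_lv_l^T$. ∎

For nonincreasing $\beta,\zeta\in\mathbb R^n$, write $\beta\prec\zeta$ if $\sum_{j\ge k}\beta_j\ge\sum_{j\ge k}\zeta_j$ for all $k$, with equality for $k=1$. We need two classical facts [4]. By Fan's theorem, a convex combination of symmetric matrices with spectrum $\zeta$ has a spectrum $\beta\prec\zeta$. By Horn's theorem, if $\beta\prec\zeta$, then some real symmetric matrix has diagonal $\beta$ and spectrum $\zeta$.

Horn's theorem is what produces the optimal information in [8]. The next lemma is an approximate substitute, valid for every $D\succ0$ and free of any dependence on $n$.

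**Lemma 2.3.** *Let $H\succeq0$ have spectrum $\prec\zeta$, where $\zeta\ge0$, and set $\zeta_j=0$ for $j>n$. Let $0<\varepsilon\le1/4$, let $J$ be a set of at most $\ell$ positive integers, and let $s>8\ell^2\varepsilon^{-4}$ be an integer. Then there is $H'\succeq0$ such that $d(H')\le(1+2\varepsilon)d(H)$ and*
$$\gamma_j(H')\ge(1-2\varepsilon)\,\zeta_{j+\lfloor\varepsilon j\rfloor+2s},\qquad j\in J.$$

*Proof.* Put $t_j=\zeta_{j+\lfloor\varepsilon j\rfloor+2s}$ and $d_i=d_i(H)$. We may assume that $J$ is nonempty and $t_j>0$ on $J$, so that $n>2s$. We construct a random matrix with the required spectrum, truncate it to meet the constraints, and then repair the loss caused by truncation.

Let $m=\lfloor n/s\rfloor$ and $\beta_l=\gamma_{ls}(H)$. For $1\le k\le m$,
$$s\sum_{l=k}^m\beta_l\ \ge\sum_{j\ge ks}\gamma_j(H)\ \ge\sum_{j\ge ks}\zeta_j\ \ge\ s\sum_{l=k}^m\zeta_{(l+1)s}.$$
Increase the first term of $(\zeta_{(l+1)s})_{l\le m}$ until its sum equals $\sum_l\beta_l$. Horn's theorem gives an $m\times m$ matrix $A\succeq0$ with $A_{ll}=\beta_l$ and $\gamma_l(A)\ge\zeta_{(l+1)s}$. In an ordered eigenbasis of $H$, set
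$$X=\operatorname{diag}(O_1,\dots,O_m)\,(A^{1/2}\otimes I_s),$$
completed by $n-ms$ zero rows. Here the $O_l$ are independent Haar distributed orthogonal $s\times s$ matrices. Every realization satisfies
$$\gamma_j(XX^T)\ge\zeta_{j+2s},\qquad j\ge1.\tag{2.3}$$

Fix $i$, and let $b_1,\dots,b_m\in\mathbb R^s$ be the consecutive blocks of $a_i$ in this basis. Then
$$\rho_i^2:=|X^Ta_i|^2=\sum_{k,l}A_{kl}\langle O_k^Tb_k,O_l^Tb_l\rangle.$$
The terms with $k<l$ are centered and uncorrelated, and $A_{kl}^2\le\beta_k\beta_l$. Therefore
$$\mathbb E\rho_i^2=\sum_l\beta_l|b_l|^2\le d_i,\qquad\operatorname{Var}\rho_i^2=\frac4s\sum_{k<l}A_{kl}^2|b_k|^2|b_l|^2\le\frac{2d_i^2}s.$$
Define $X_0$ by letting $X_0^Ta_i$ be the point nearest to $X^Ta_i$ in the centered ball of radius $\sqrt{d_i}$. Put $\Delta=X-X_0$. If $d_i>0$, then
$$|\Delta^Ta_i|=(\rho_i-\sqrt{d_i})_+\le\frac{|\rho_i^2-\mathbb E\rho_i^2|}{2\sqrt{d_i}}.$$
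If $d_i=0$, then $\rho_i=0$. Thus, with $B=s\,\mathbb E\Delta\Delta^T$,
$$d(X_0X_0^T)\le d(H),\qquad d(B)\le d(H).$$

Put $t_j'=2\ell t_j/\varepsilon$. Let $J_1$ consist of those $j\in J$ for which $\sum_i\min\{\gamma_i(B),t_j'\}\ge4jt_j'$. For these $j$, Lemma 2.2 gives $B_j\succeq0$ with
$$d(B_j)\le d(H),\qquad\gamma_j(\varepsilon B_j/\ell)\ge t_j.\tag{2.4}$$

For $j\in J\setminus J_1$ we have instead
$$\operatorname{tr}\big((B+t_jI)^{-1}B\big)\le t_j^{-1}\sum_i\min\{\gamma_i(B),t_j'\}\le8j\ell/\varepsilon.$$
So $Y_j=(B+t_jI)^{-1/2}\Delta\Delta^T(B+t_jI)^{-1/2}$ has expected trace at most $8j\ell/(\varepsilon s)$. By Markov's inequality,
$$\mathbb P(\operatorname{tr}Y_j>\varepsilon^3j)\le8\ell/(\varepsilon^4s)<1/\ell.$$
Fix a realization with $\operatorname{tr}Y_j\le\varepsilon^3j$ for all $j\in J\setminus J_1$. At most $\lfloor\varepsilon j\rfloor$ eigenvalues of $Y_j$ exceed $\varepsilon^2$. Hence
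$$\Delta\Delta^T\preceq\varepsilon^2(B+t_jI)+Z_j,\qquad Z_j\succeq0,\quad\operatorname{rank}Z_j\le\lfloor\varepsilon j\rfloor.$$
Since $XX^T\preceq(1+\varepsilon)(X_0X_0^T+\varepsilon^{-1}\Delta\Delta^T)$, Weyl's inequality and (2.3) yield
$$t_j\le\gamma_{j+\lfloor\varepsilon j\rfloor}(XX^T)\le(1+\varepsilon)\big(\gamma_j(X_0X_0^T+\varepsilon B)+\varepsilon t_j\big).$$
Thus $\gamma_j(X_0X_0^T+\varepsilon B)\ge(1-2\varepsilon)t_j$. Together with (2.4), this shows that
$$H'=X_0X_0^T+\varepsilon B+\frac\varepsilon\ell\sum_{j\in J_1}B_j$$
has the required properties. ∎

## 3. Main Result

Let $D\succeq0$. For $p\in[0,\infty)^n$, denote by $\theta_1(p)\le\dots\le\theta_n(p)$ the eigenvalues of
$$C(p)=D^{1/2}\operatorname{diag}(p)D^{1/2}.$$

**Problem (CP).** *Minimize*
$$\Phi(p)=\sum_{i=1}^np_i+\sum_{j=1}^n\Big(\sqrt{\lambda_j}-\sqrt{\theta_j(p)}\Big)_+^2$$
*over all $p\ge0$.*

We shall see that $\Phi$ is convex. Define $R(D)\ge0$ by
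$$R(D)^2=\sum_{j=1}^\infty\lambda_j-\min_{p\ge0}\Phi(p).\tag{3.1}$$
The minimum can be restricted to the compact set $\sum_ip_i\le\Phi(0)$, so it is attained and $R$ is continuous.

Call the eigenvalues *regular* if they are all positive and $\lambda_i/\lambda_j\to1$ whenever $i,j\to\infty$ with $i/j\to1$. Call the noise *Markov of order $b$*, where $b\ge1$, if it can be written as
$$x_i=\sum_{l=1}^{\min(b,i-1)}c_{il}x_{i-l}+s_ig_i,\qquad1\le i\le n,\tag{3.2}$$
with arbitrary real $c_{il},s_i$ and independent standard normal $g_i$.

**Theorem 3.1.** *The following statements hold for all $n$ and all $n\times n$ matrices $D\succeq0$.*

(a) *For arbitrary eigenvalues, $R(D)\le r(D)\le\sqrt{2\ln(2n)}\,R(D)$.*

(b) *If the noise is Markov of order $b$, then $r(D)\le\sqrt b\,R(D)$.*

(c) *If $\lambda_j\le Q\lambda_{16j}$ for all $j$, then $r(D)\le\sqrt{2Q}\,R(D)$. Regular eigenvalues satisfy this assumption for some $Q$.*

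(d) *Let the eigenvalues be regular and $\sum_j\sqrt{\lambda_j}=\infty$. Then for every $\varepsilon>0$ there is $\delta>0$, depending only on $\varepsilon$ and $(\lambda_j)$, such that*
$$R(D)\le r(D)\le(1+\varepsilon)R(D)\qquad\text{whenever }R(D)<\delta.$$

Independent noise, with zero variances allowed, is Markov of order one. So (b) contains the error formula of [8]; the two minimization problems are compared in Section 4. Part (d) applies whenever $\lambda_j\sim cj^{-\alpha}(\ln j)^\beta$ with $1<\alpha\le2$ and $\beta\ge0$. For $L_2$-approximation under the Wiener sheet measure on $[0,1]^k$, one has $\alpha=2$ and $\beta=2(k-1)$.

For $D\succ0$, each upper bound is proved by constructing a matrix $H$, and the information is then given by (2.1). If the numbers $\theta_j(p^*)$ are distinct at a solution $p^*$ of (CP), the construction is immediate and exactly optimal: $H$ has the eigenvectors of $C(p^*)$ and the eigenvalues (3.5) below.

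*Proof of the Theorem.* By continuity of $r$ and $R$, we may assume $D\succ0$. The Markov structure is preserved by the perturbation described in Step 2.

*Step 1. The lower bound and an averaged solution.* We have
$$\langle p,d(H)\rangle=\operatorname{tr}(C(p)H)\ge\sum_{j\le n}\theta_j(p)\gamma_j(H).$$
Equality holds exactly when the two matrices have a common orthonormal eigenbasis pairing $\theta_j(p)$ with $\gamma_j(H)$; see [11]. Also,
$$\inf_{\eta\ge0}\Big(\frac\lambda{1+\eta}+\theta\eta\Big)=\lambda-(\sqrt\lambda-\sqrt\theta)_+^2.\tag{3.3}$$
For $\theta>0$, the only minimizer is $(\sqrt{\lambda/\theta}-1)_+$. For the pairs $(\lambda_j,\theta_j(p))$ these minimizers are nonincreasing in $j$. Hence, for $p$ with positive coordinates,
$$\sum_j\lambda_j-\Phi(p)=\min_{H\succeq0}\big(\Omega(H)+\langle p,d(H)-\mathbf 1\rangle\big).\tag{3.4}$$
By continuity, $\Phi$ is convex on $p\ge0$, and Lemma 2.1 gives $R(D)\le r(D)$.

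Let $p^*$ solve (CP). All its coordinates are positive. Otherwise $\theta_1(p^*)=0$. Passing to $p^*+t\mathbf 1$ would then decrease no $\theta_j$ and would raise $\theta_1$ to at least $t\gamma_n(D)$. The second sum in $\Phi$ would fall by order $\sqrt t$ while the first grows by $nt$, which is impossible for small $t$.

Write $\theta_j=\theta_j(p^*)$ and
$$\eta_j=\big(\sqrt{\lambda_j/\theta_j}-1\big)_+\quad(j\le n),\qquad\eta_j=0\quad(j>n).\tag{3.5}$$
The minimizers in (3.4) at $p^*$ form the set
$$\mathcal H=\{U\operatorname{diag}(\eta)U^T:\ U^TU=I,\ U^TC(p^*)U=\operatorname{diag}(\theta)\}.$$
For $p$ near $p^*$, the minimum in (3.4) can be taken over a fixed compact set. By Danskin's theorem [1], the subdifferential of a maximum of a compact family of affine functions is the convex hull of the active gradients. Since $0\in\partial\Phi(p^*)$, there is a convex combination of elements of $\mathcal H$,
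$$\bar H=\sum_lw_lU_l\operatorname{diag}(\eta)U_l^T,\qquad\text{with}\quad d(\bar H)=\mathbf 1.\tag{3.6}$$
Taking the inner product with $p^*$ gives $\sum_j\theta_j\eta_j=\sum_ip_i^*$. Thus, by (3.4),
$$R(D)^2=\sum_{j=1}^\infty e_j,\qquad e_j=\frac{\lambda_j}{1+\eta_j}.\tag{3.7}$$
The matrix $\bar H$ meets the constraints, but its spectrum need not be $\eta$. The remaining steps correct this.

*Step 2. Parts (a) and (b).* Every element of $\mathcal H$ preserves the eigenspaces of $C(p^*)$, and has a fixed spectrum on each of them. Work in a common eigenbasis of $C(p^*)$ and $\bar H$. The theorems of Fan and Horn, applied in each eigenspace, give $H\in\mathcal H$ whose diagonal part is $\bar H$.

Following [5], let $T=\operatorname{diag}(\tau_1,\dots,\tau_n)$ have independent random signs. If $h_j$ are the columns of $H^{1/2}$ and $a_{ij}$ the coordinates of $a_i$, then
$$d_i(THT)=\Big|\sum_j\tau_ja_{ij}h_j\Big|^2,\qquad\sum_ja_{ij}^2|h_j|^2=d_i(\bar H)=1.$$
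For vectors $y_j$ in a Hilbert space with $\sum|y_j|^2=1$, one has $\mathbb P(|\sum\tau_jy_j|^2\ge u)\le2e^{-u/2}$ [7, Theorem 3.5]. There are finitely many sign choices, so a union bound gives one with $d(THT)\le2\ln(2n)\mathbf 1$. Since $\Omega(THT)=R(D)^2$ and $\Omega(A/\kappa)\le\kappa\Omega(A)$ for $\kappa\ge1$, part (a) follows.

For (b), continuity lets us assume that all $c_{il}$ and $s_i$ in (3.2) are nonzero. Then $(D^{-1})_{ij}=0$ for $|i-j|>b$, while $(D^{-1})_{i,i-b}=-c_{ib}/s_i^2\ne0$. An eigenvector of $\operatorname{diag}(p^*)^{-1}D^{-1}$ for a given eigenvalue is therefore determined by its first $\min(b,n)$ coordinates. This matrix is similar to $C(p^*)^{-1}$, so the eigenspaces of $C(p^*)$ have dimension at most $b$.

By the Cauchy–Schwarz inequality, a nonnegative definite matrix of size at most $b$ is dominated by $b$ times its diagonal part. Hence $H\preceq b\bar H$ and $d(H/b)\le\mathbf 1$, which proves (b).

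*Step 3. Part (c).* Let $\bar H(m,m']$ be the matrix obtained from (3.6) by replacing $\eta_j$ with zero for $j\notin(m,m']$. Over any family of disjoint intervals,
$$\sum d\big(\bar H(m,m']\big)\le\mathbf 1.\tag{3.8}$$

Let $j\in\{1,2,4,\dots\}$ and suppose that $t=\eta_{8j}>0$. The matrix $\bar H(4j,8j]$ dominates $t$ times an average of projections of rank $4j$. The latter matrix has norm at most $t$ and trace $4jt$, so Lemma 2.2 applies to $\bar H(4j,8j]$. Let $H_1$ be the sum of the resulting matrices. Every interval $[i,2i)$ contains a power of two. Therefore
$$d(H_1)\le\mathbf 1,\qquad\gamma_i(H_1)\ge\eta_{16i}/2\quad(i\ge1).\tag{3.9}$$
It follows that $\Omega(H_1)\le2Q\sum_ie_{16i}\le2QR(D)^2$.

For regular eigenvalues, put
$$\omega(\varepsilon)=\limsup_{i\to\infty}\lambda_i/\lambda_{\lfloor(1+4\varepsilon)i\rfloor}.$$
Then $\omega(\varepsilon)\to1$ as $\varepsilon\to0$, since otherwise a diagonal sequence would contradict regularity. Iterating for one $\varepsilon$ with $\omega(\varepsilon)<\infty$ shows that $Q=\sup_j\lambda_j/\lambda_{16j}$ is finite.

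*Step 4. Part (d).* We apply Lemma 2.3 on long intervals of indices and use $H_1$ near their endpoints. Fix $\varepsilon\in(0,1/4]$ with $\omega(\varepsilon)<\infty$. Write $i'=\lfloor(1+4\varepsilon)i\rfloor$, and note that $i\mapsto i'$ is injective. Set
$$q=\lceil6/\varepsilon\rceil,\qquad h=\lceil\varepsilon^{-2}\rceil,\qquad\ell=1+\Big\lceil\frac{h\ln q}{\ln(1+\varepsilon)}\Big\rceil.$$
Choose an integer $u_0$ such that $q^{u_0}>8\ell^2\varepsilon^{-4}$ and $\lambda_i\le(\omega(\varepsilon)+\varepsilon)\lambda_{i'}$ for all $i\ge q^{u_0}$. None of these numbers depends on $n$ or $D$.

For $m=q^u$ with $u\ge u_0$, apply Lemma 2.3 to $\bar H(m,q^hm]$ with
$$\zeta=(\eta_{m+1},\dots,\eta_{q^hm},0,\dots),\qquad s=m,\qquad J=\{\lfloor m(1+\varepsilon)^l\rfloor:0\le l<\ell\}.$$
The majorization assumption holds by Fan's theorem. Say that this interval *covers* the integer $i$ if $3m/\varepsilon\le i\le q^hm/2$. For such $i$ there is $j\in J$ with $i\le j\le(1+\varepsilon)i$, and
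$$m+j+\lfloor\varepsilon j\rfloor+2s\le(1+\varepsilon)^2i+\varepsilon i\le(1+4\varepsilon)i\le q^hm.$$
So the matrix from the lemma has its $i$th eigenvalue at least $(1-2\varepsilon)\eta_{i'}$.

Take $u_1\in\{u_0,\dots,u_0+h-1\}$, and let $H_2$ be the sum of these matrices for $u=u_1,u_1+h,u_1+2h,\dots$. Only finitely many are nonzero. The intervals are disjoint, so (3.8) gives
$$d(H_2)\le(1+2\varepsilon)\mathbf 1,\qquad\gamma_i(H_2)\ge(1-2\varepsilon)\eta_{i'}\quad\text{for all covered }i.\tag{3.10}$$

An uncovered index is at most $q^{u_1}/2$, or it lies in a gap $(q^u/2,\,3q^u/\varepsilon)$ for one of the selected $u$. As $q\ge6/\varepsilon$, the gaps for all $u\ge u_0$ are pairwise disjoint. Hence we can choose $u_1$ so that the sum of $e_{16i}$ over the selected gaps is at most $R(D)^2/h\le\varepsilon^2R(D)^2$.

Let $H=(H_2+\varepsilon H_1)/(1+3\varepsilon)$, so that $d(H)\le\mathbf 1$. Use (3.10) for covered indices and (3.9) for the others. With $j_0=8q^{u_0+h}$, we get
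$$\frac{r(D)^2}{R(D)^2}\le(1+3\varepsilon)\left(\frac{\omega(\varepsilon)+\varepsilon}{1-2\varepsilon}+2Q\varepsilon+\frac{2Q}{\varepsilon}\cdot\frac{\sum_{j\le j_0}e_j}{R(D)^2}\right).\tag{3.11}$$

Let $k$ be the number of positive $\eta_j$. By (3.7), $R(D)^2\ge\lambda_{k+1}$. Hence $k\to\infty$ as $R(D)\to0$, uniformly in $n$ and $D$. For $j\le k$ we have $e_j=\sqrt{\lambda_j}\sqrt{\theta_j}$, and $\theta_j$ is nondecreasing. So, once $k\ge j_0$,
$$\frac{\sum_{j\le j_0}e_j}{R(D)^2}\le\frac{\sum_{j\le j_0}e_j}{\sum_{j\le k}e_j}\le\frac{\sum_{j\le j_0}\sqrt{\lambda_j}}{\sum_{j\le k}\sqrt{\lambda_j}}.$$
The last quotient tends to zero because the series diverges. Letting first $R(D)\to0$ and then $\varepsilon\to0$ in (3.11) proves (d). ∎

## 4. Sharpness and Explicit Formulas for $R(D)$

For $D\succ0$, the quantity $R(D)$ has a second description:
$$R(D)^2=\min\Big\{\sum_{j\le n}\frac{\lambda_j}{1+\eta_j}+\sum_{j>n}\lambda_j\Big\},\tag{4.1}$$
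where the minimum is over all $\eta_1\ge\dots\ge\eta_n\ge0$ such that
$$\sum_j\theta_j(p)\eta_j\le\sum_ip_i\qquad\text{for all }p\ge0.\tag{4.2}$$
Indeed, (3.3) gives "$\le$" in (4.1). The vector (3.5) satisfies (4.2) by (3.6) and the trace inequality, and it gives equality by (3.7).

Let $D=\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2)$ with $0<\sigma_1\le\dots\le\sigma_n$. Taking $p_i=\sigma_i^{-2}$ for $i\ge k$ and $p_i=0$ otherwise turns (4.2) into $\sum_{j\ge k}\eta_j\le\sum_{j\ge k}\sigma_j^{-2}$. Conversely, these inequalities imply (4.2) by rearrangement and summation by parts. So (4.1) reduces to Problem (MP) of [8].

We now show that the divergence condition in Theorem 3.1(d) is necessary, and that the factors in (a) and (b) are sharp. Suprema below are over cases with $R(D)>0$.

**Theorem 4.1.** (i) *Suppose that $\Lambda=\sum_j\sqrt{\lambda_j}<\infty$. Let $c=\mathbb E(\sum_j\sqrt{\lambda_j}\,g_j^2)^{1/2}$, with independent standard normal $g_j$. There is a sequence of positive definite matrices $D$, of varying sizes, along which $R(D)\to0$ and*
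$$\liminf r(D)^2/R(D)^2\ge\Lambda/c^2>1.$$

(ii) *The supremum of $r(D)^2/R(D)^2$ over all eigenvalue sequences, all $n$, and all Markov noises of order $b$ equals $b$.*

(iii) *Its supremum over all eigenvalue sequences and all $n\times n$ matrices $D\succeq0$ is $(2+o(1))\ln n$ as $n\to\infty$.*

*Proof.* For (i) we adapt the classical example for the constant $\pi/2$ in the little Grothendieck inequality. Strict Jensen's inequality gives $c^2<\Lambda$.

Let $T\to\infty$, and choose $m=m(T)\to\infty$ with $T\sum_{j>m}\lambda_j\to0$. Let $v$ be uniform on the sphere of radius $\sqrt m$ in $\mathbb R^m$. The law of large numbers holds uniformly over the unit sphere of $m\times m$ matrices $Y$. It provides points $v_1,\dots,v_n$ of norm $\sqrt m$, the rows of a matrix $V$, such that
$$V^TV\succeq(1-1/m)\,nI,\qquad\frac1n\sum_i|Yv_i|\le(1+1/m)\,\mathbb E|Yv|\quad\text{for all }Y.$$
Define $D$ by $D^{-1}=Tn^{-2}VV^T+n^{-1}I$, and put $T'=(1-1/m)^2T$.

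The matrix $H_0=D^{-1/2}VV^TD^{-1/2}/m$ has $d(H_0)=\mathbf 1$ and $\gamma_m(H_0)\ge T'/m$. So $\sum_ip_i\ge(T'/m)\sum_{j\le m}\theta_j(p)$ for all $p\ge0$. By Chebyshev's sum inequality, (4.2) holds for $\eta_j=T'\sqrt{\lambda_j}/\Lambda$, $j\le m$, continued by zeros. Therefore
$$TR(D)^2\le\Lambda^2+o(1).\tag{4.3}$$

Now let $H\succeq0$ with $d(H)\le\mathbf 1$. The rows of $X=D^{1/2}H^{1/2}$ have norm at most one, and
$$H=X^TD^{-1}X\preceq T\,W^TW+I,\qquad W=V^TX/n.$$
Take a singular value decomposition $W=\sum_{j\le m}w_jy_jz_j^T$ with $w_1\ge w_2\ge\cdots$, and let $Y$ have rows $\lambda_j^{1/4}y_j^T$. By the Cauchy–Schwarz inequality,
$$\sum_{j\le m}\lambda_j^{1/4}w_j\le\frac1n\sum_i|Yv_i|\le c+o(1).$$
Here we used $\mathbb E|Yv|=\sqrt m\,\mathbb E|Yg|/\mathbb E|g|$ for a standard Gaussian $g\in\mathbb R^m$, and $\mathbb E|g|\sim\sqrt m$. Also $\sqrt{1+\gamma_j(H)}\le\sqrt2+\sqrt T\,w_j$. For fixed $k$, Hölder's inequality now gives, uniformly in $H$,
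$$\Big(\sum_{j\le k}\sqrt{\lambda_j}\Big)^3\le\Omega(H)\Big(\sum_{j\le k}\lambda_j^{1/4}\sqrt{1+\gamma_j(H)}\Big)^2\le\Omega(H)\,T(c^2+o(1)).$$
Letting $T\to\infty$ and then $k\to\infty$, we get $\liminf Tr(D)^2\ge\Lambda^3/c^2$. With (4.3), this proves (i).

For (ii) and (iii) we embed the width problem for point sets, studied in [5, 12]. Let the rows $v_1,\dots,v_n$ of $V$ now be unit vectors spanning $\mathbb R^m$, and put
$$w=\min_{|y|=1}\max_i|\langle v_i,y\rangle|.$$
Take $D=\tau VV^T$ with $\tau>0$, and let $k=n-m+1$. Let $\lambda_j=1$ for $j\le k$ and $\lambda_j=0$ otherwise.

The matrix $C(p)$ has rank at most $m$ and trace $\tau P$, where $P=\sum_ip_i$. So $\theta_j(p)=0$ for $j<k$, and $\theta_k(p)\le\tau P/m$. Hence
$$\Phi(p)\ge k-1+P+\big(1-\sqrt{\tau P/m}\big)_+^2\ge k-1+\frac1{1+\tau/m},$$
and $R(D)^2\le\tau/m$.

If $M\succ0$ and $M_{ii}\le1$, then $y^TM^{-1}y\ge\max_iy_i^2$ for all $y\in\mathbb R^n$. The $m$ nonzero eigenvalues of $M^{-1}D$ are those of $\tau V^TM^{-1}V$, so they are at least $\tau w^2$. By (2.2), $r(D)^2\ge\tau w^2/(1+\tau w^2)$. In particular $R(D)>0$, by Theorem 3.1(a), and
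$$r(D)^2/R(D)^2\ge mw^2/(1+\tau).\tag{4.4}$$

For (ii), take $m=b$. Choose the $v_i$ increasingly dense in the sphere, with any $b$ consecutive ones linearly independent. Then $w\to1$. The noise $x_i=\sqrt\tau\langle v_i,g\rangle$ has the form (3.2), because each $x_i$ with $i>b$ is a linear combination of its $b$ predecessors. Let $\tau\to0$ in (4.4) and use Theorem 3.1(b).

For (iii), fix $0<\alpha<1$ and set $m=\lceil\ln^2n\rceil$, $w_0=\sqrt{2\alpha\ln n/m}$. Choose the $v_i$ independently and uniformly on the unit sphere. For a unit vector $y$ and $m\ge3$, the density of $\langle v_i,y\rangle$ is at least $\frac12(1-t^2)^{(m-3)/2}$. Integration over $[w_0,w_0+1/m]$ gives
$$\mathbb P(\langle v_i,y\rangle\ge w_0)\ge n^{-\alpha-o(1)}.$$
The sphere has a $1/m$-net of at most $(3m)^m$ points, and $(3m)^m\exp(-n^{1-\alpha-o(1)})\to0$. So for large $n$ some choice has $w\ge w_0-1/m$, and then $mw^2\ge(2\alpha-o(1))\ln n$. Letting $\tau\to0$ and $\alpha\to1$ in (4.4) matches the upper bound of Theorem 3.1(a). ∎

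Problem (CP) can be solved in closed form when the law of the noise is invariant under a transitive group of coordinate permutations. Examples are equicorrelated noise and stationary noise on a discrete torus of any dimension.

**Corollary 4.1.** *Let $D\succ0$ be invariant under a transitive permutation group, and let $s_1\le\dots\le s_n$ be its eigenvalues. Then*
$$R(D)^2=\frac{\big(\sum_{j\le k}\sqrt{\lambda_js_j}\big)^2}{n+\sum_{j\le k}s_j}+\sum_{j>k}\lambda_j,\tag{4.5}$$
*where $k$ is the largest integer in $[1,n]$ with*
$$\frac{\sum_{j\le k}\sqrt{\lambda_js_j}}{n+\sum_{j\le k}s_j}<\sqrt{\lambda_k/s_k}.\tag{4.6}$$
*If the $\lambda_j$ are regular and $\sum_j\sqrt{\lambda_j}=\infty$, then $r(D)^2$ is asymptotically equal to (4.5) along every sequence of such matrices for which (4.5) tends to zero.*

*Proof.* The function $\Phi$ is convex and invariant under the group, so it has a minimizer $p^*=t\mathbf 1$. By Step 1, $t>0$, and $\theta_j=ts_j$. Let $k$ be the number of positive $\eta_j$ in (3.5). The identity $\sum_j\theta_j\eta_j=\sum_ip_i^*$ shows that $\sqrt t$ equals the left side of (4.6). So (4.6) holds, and (3.7) becomes (4.5).

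For $k'>k$, the corresponding left side is a weighted mean of $\sqrt t$ and the numbers $\sqrt{\lambda_j/s_j}$, $k<j\le k'$. All of these are at least $\sqrt{\lambda_{k'}/s_{k'}}$, so (4.6) fails for $k'$. The last assertion is Theorem 3.1(d). ∎
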